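# A Note on the Dimension Seen by Support Vector Machines with Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

We determine how the support of the marginal distribution affects support vector machines with polynomial kernels. Under the Tsybakov and geometric noise assumptions, the sharp learning exponent is governed by the Kolmogorov dimension of the support, a quantity from complex analysis that can far exceed the geometric dimension. On analytic manifolds, polynomial kernels match gaussian kernels. On a $C^\infty$ curve they can suffer the full ambient dimension, however the parameters are selected. The same is true of every dot product kernel with every calibrated convex loss. Normalizing the kernel removes this defect.

## 1 Introduction

The polynomial kernel has accompanied support vector machines (SVMs) since Boser, Guyon, and Vapnik (1992), but its theory has lagged behind that of the gaussian kernel. In this note we compare the two when the data lie on a thin set.

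Let $n\ge2$, let $X=\{x\in\mathbb R^n:x_i\ge0,\ \sum x_i\le1\}$, and let $\rho$ be a distribution on $X\times\{-1,1\}$. Write $\rho_X$ for its marginal, $f_\rho$ for a fixed version of $\mathbb E(y|x)$, and $f_c=\operatorname{sgn}f_\rho$, with $\operatorname{sgn}0=1$. The excess misclassification error of $f$ is
$$\Delta(f)=\int_{\{\operatorname{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X .$$
Given an independent sample $\mathbf z=\{(x^i,y_i)\}_{i=1}^m$, a kernel $K$, a loss $V$, and $\lambda>0$, consider
$$\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV(y_if(x^i))+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$
For the hinge loss $V(t)=(1-t)_+$ and the kernel $K_d(x,x')=(1+x\cdot x')^d$, we denote the minimizer by $f_{\mathbf z,\lambda,d}$.

Under Tsybakov exponent $q$ and geometric noise exponent $\alpha$, the relevant rates have the form $m^{-\theta(\kappa)}$, where
$$\theta(\kappa)=\frac{2\alpha(q+1)}{2\alpha(q+2)+\kappa(q+1)}$$
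and $\kappa$ plays the role of a dimension. Following Zhou and Jetter (2006), Tong (2016) obtained the exponent $\theta(2n+2)$ for polynomial kernels with an arbitrary marginal. Zeng, Wu, Lin, and Zhou (2019) treated an unregularized variant, again with an exponent depending on $n$. For gaussian kernels, Hamm and Steinwart (2021) obtained $\theta(k)$, up to logarithms, where $k$ is the box dimension of the support.

Do polynomial kernels also profit from a low-dimensional support? We show that the answer depends on its Kolmogorov dimension $\kappa(S)$.

- For every compact support $S$, the polynomial SVM attains every exponent below $\theta(\kappa(S))$. On a $k$-dimensional analytic manifold it attains $\theta(k)$, up to a logarithm (theorem 1).
- This is sharp for every $S$ that avoids the origin and has $\kappa(S)\ge1$, once a line segment is added to it. The lower bound holds even if an oracle selects $d$ and $\lambda$ after seeing the sample (theorem 2). A generic $C^\infty$ curve has $\kappa(S)=n$.
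- There is one distribution on one $C^\infty$ curve for which no dot product kernel, with any calibrated convex loss, beats the ambient exponent $\theta(n)$ (theorem 3).
- The normalized polynomial kernel attains $\theta(k)$, up to logarithms (theorem 4).

For $\alpha=1$, $q=0$, and a curve in $\mathbb R^{100}$, the gap is between $m^{-2/5}$ and $m^{-1/52}$.

The Kolmogorov dimension was used by Eroshkin (2007) to study pluripolar sets. The closest negative result we know is that of Donhauser, Wu, and Yang (2021), which concerns regression with a dimension that grows with $m$. Here $n$ is fixed and the mechanism is different. A dot product kernel that can fit fine structure near the origin is almost unregularized farther out, where it then fits noise.

## 2 Definitions, Assumptions and Preliminaries

Fix $0\le q<\infty$ and $\alpha>0$. The letter $C$ denotes constants independent of $m$, $d$, $p$, and $\delta$.

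**Definition 1** (Tsybakov, 2004). *The distribution $\rho$ has noise exponent $q$ if, for some $\hat c$,*
$$\rho_X\{|f_\rho|\le t\}\le\hat c\,t^q\quad\text{for all }t>0.\tag{2.1}$$

Let $\tau_x$ be the Euclidean distance from $x$ to $\{x'\in X:f_\rho(x)f_\rho(x')\le0\}$, and put $d\nu=|f_\rho|\,d\rho_X$.

**Definition 2** (Steinwart & Scovel, 2007, normalized as in Tong, 2016). *The distribution $\rho$ has geometric noise exponent $\alpha$ if, for some $c$,*
$$\int e^{-\tau_x^2/t}\,d\nu\le c\,t^\alpha\quad\text{for all }t>0.\tag{2.2}$$

In particular, $\nu\{\tau_x\le t\}\le ec\,t^{2\alpha}$.

Let $\mathcal E$ and $\mathcal E_{\mathbf z}$ be the expected and empirical hinge risks, and let $\pi f$ be $f$ clipped to $[-1,1]$. The hinge loss is affine on this interval, so (Zhang, 2004)
$$\Delta(f)\le\mathcal D(f):=\mathcal E(\pi f)-\mathcal E(f_c)=\int|\pi f-f_c|\,d\nu.\tag{2.3}$$

Let $\mathcal A$ be the set of real polynomials bounded by $1$ on the ball of radius $3$ in $\mathbb C^n$. Eroshkin defines his dimension through entropy. We use a version based on widths.

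**Definition 3.** *For nonempty compact $S\subset X$ and $p\in\mathbb N$, let $N_S(p)$ be the least dimension of a linear space of bounded Borel functions that approximates every $f\in\mathcal A$ within $e^{-p}$, uniformly on $S$. The Kolmogorov dimension of $S$ is*
$$\kappa(S)=\limsup_{p\to\infty}\frac{\log N_S(p)}{\log p}.$$

By Cauchy's estimate, every $f\in\mathcal A$ is within $3^{-p}/2$ of its Taylor polynomial of degree $p$ on the complex unit ball. Hence $\kappa(S)\le n$, and a segment has dimension at most $1$. Also $\kappa(S\cup S')=\max\{\kappa(S),\kappa(S')\}$.

For a polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Definition 4.** *A finite set $W$ is a $p$-set if each $x\in W$ has a polynomial $\ell_x$ of degree at most $p$, with $\|\ell_x\|_1\le e^p$, that equals $1$ at $x$ and vanishes on $W\setminus\{x\}$.*

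**Lemma 1.** *If $M_S(p)$ is the largest size of a $p$-set in $S$, then $\kappa(S)=\limsup_p\log M_S(p)/\log p$.*

**Proof.** A $p$-set has size $M\le(p+1)^n\le e^{np}$, and $(3e)^{-p}\ell_x\in\mathcal A$. A space that approximates $\mathcal A$ within $e^{-(n+4)p}$ therefore approximates each $\ell_x$ with error less than $1/M$. The matrix of values of these approximants on the $p$-set is diagonally dominant. Thus $M_S(p)\le N_S((n+4)p)$.

For the converse we use Fekete's extremal determinants. Put $N=N_S(p)$. Let $\mathcal B$ consist of the real polynomials of degree at most $p$ that are bounded by $2$ on the complex unit ball. Let $G_j$ be the maximum of $|\det(g_a(\xi^b))_{a,b\le j}|$ over $g_a\in\mathcal B$ and $\xi^b\in S$, with $G_0=1$.

Suppose $j<N$ and $G_j>0$. Some $f\in\mathcal A$ is not within $e^{-p}$ of the span of the extremal $g_a$. Its Taylor polynomial lies in $\mathcal B$ and differs somewhere on $S$ by at least $e^{-p}/2$ from its interpolant at the extremal nodes. Bordering the determinant gives $G_{j+1}\ge e^{-p}G_j/2$.

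By Cramer's rule, the Lagrange polynomials of an extremal configuration of size $N$ are combinations of $N$ elements of $\mathcal B$, with coefficients bounded by $G_{N-1}/G_N\le2e^p$. Cauchy's estimate gives $\|g\|_1\le2(p+1)^nn^{p/2}$ on $\mathcal B$. Hence $N_S(p)\le M_S(Cp)$. ∎

A *dot product kernel* is $K(x,x')=\sum_jb_j(x\cdot x')^j$ with $b_j\ge0$ and $\sum b_j<\infty$. Its norm is
$$\Big\|\sum_{\mathbf k}a_{\mathbf k}x^{\mathbf k}\Big\|_K^2=\sum_{\mathbf k}\frac{\mathbf k!}{|\mathbf k|!}\,\frac{a_{\mathbf k}^2}{b_{|\mathbf k|}}.\tag{2.4}$$
We also use the product inequality $\|fg\|_{K_{a+b}}\le\|f\|_{K_a}\|g\|_{K_b}$ (Aronszajn, 1950).

A convex loss $V:\mathbb R\to[0,\infty)$ is *calibrated* if it is differentiable at $0$ and $v:=-V'(0)>0$. The hinge, logistic, and square losses are examples.

**Lemma 2.** *Let $f$ solve problem 1.1 with a bounded kernel and a calibrated convex loss. There are $u_i\in-\partial V(y_if(x^i))$ such that, summing over distinct inputs,*
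$$2\lambda f=\sum_xc_xK(x,\cdot),\qquad c_x=\frac1m\sum_{i:\,x^i=x}y_iu_i.\tag{2.5}$$
*Moreover, $\lambda\|f\|_K^2\le V(0)$ and*
$$\Big|\sum_xc_xg(x)\Big|\le2\sqrt{\lambda V(0)}\,\|g\|_K\quad\text{for all }g\in\mathcal H_K.\tag{2.6}$$
*If the labels at $x$ have a negative sum and $|c_x|<v/m$, then $f(x)<0$.*

**Proof.** Equation 2.5 is the optimality condition. Comparison with the zero function bounds the norm, and pairing equation 2.5 with $g$ gives equation 2.6. If $f(x)\ge0$, then $u_i\le v$ for the positive labels at $x$ and $u_i\ge v$ for the negative ones. A negative label sum then forces $c_x\le-v/m$. ∎

## 3 Approximation Error

Tong (2016) writes a Bernstein polynomial as an expectation. We apply the same idea to Jackson's operator, which is better localized.

**Proposition 1.** *Under condition 2.2, there is $f_0\in\mathcal H_{K_d}$ with $|f_0|\le1$ on $X$, $\|f_0\|_{K_d}^2\le6^d$, and $\mathcal D(f_0)\le Cd^{-2\alpha}$.*

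**Proof.** Put $a=\lceil\alpha\rceil+1$ and $l=\lfloor d/(na)\rfloor+1$. Let $\Theta\in[-\pi,\pi]^n$ have independent coordinates with density proportional to $(\sin(lt/2)/\sin(t/2))^{2a}$. The moment bound $\mathbb E|\Theta_1|^{2a-2}\le Cl^{2-2a}$ (DeVore & Lorentz, 1993, chap. 7) gives $\mathbb E\|\Theta\|^{2\alpha}\le Cd^{-2\alpha}$.

Let $\Pi$ be the nearest-point projection onto $X$. With cosines taken coordinatewise, define
$$f_0(\cos\vartheta)=\mathbb E f_c\big(\Pi\cos(\vartheta+\Theta)\big).$$
This is a polynomial of degree at most $d/n$ in each variable, bounded by $1$ on $[-1,1]^n$. Both $\Pi$ and the cosine are 1-Lipschitz, so $|f_0(x)-f_c(x)|\le2\,\mathrm{Prob}\{\|\Theta\|\ge\tau_x\}$ on $X$. Integration against $\nu$ gives $\mathcal D(f_0)\le2ec\,\mathbb E\|\Theta\|^{2\alpha}$.

By Bernstein's growth inequality, a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^j$ on the unit disc. Thus $|f_0|^2\le6^d$ on the unit polydisc. Parseval's identity and equation 2.4 give the norm bound. ∎

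## 4 Sample Error

Write $\mathcal S_{\mathbf z}(f)=\mathcal E_{\mathbf z}(\pi f)-\mathcal E_{\mathbf z}(f_c)-\mathcal D(f)$, and let $\mathbb E_{\mathbf z}$ denote the empirical mean.

**Lemma 3** (Haussler, 1992). *Let $\mathcal G$ be a suitably measurable class of $[0,1]$-valued functions of pseudodimension at most $N$. Let $0<a<1$ and $0<b\le1$. If $m\ge\frac{C}{a^2b}\big(N\log\frac2{ab}+\log\frac2\delta\big)$, with $C$ absolute, then with confidence $1-\delta$,*
$$|\mathbb E_{\mathbf z}g-\mathbb Eg|\le a(b+\mathbb E_{\mathbf z}g+\mathbb Eg)\quad\text{for all }g\in\mathcal G.$$

**Proposition 2.** *Assume condition 2.1, $\rho_X(S)=1$, and $m\ge2$. With confidence $1-\delta$, every $f$ with $\|f\|_{K_d}\le e^d$ satisfies*
$$|\mathcal S_{\mathbf z}(f)|\le\frac12\mathcal D(f)+C\Big(\frac{N_S(4d)\log m+\log(2/\delta)}m\Big)^{\frac{q+1}{q+2}}+3e^{-d}.$$

**Proof.** On the complex ball of radius $3$ we have $|f|\le10^{d/2}e^d\le e^{3d}$. So on $S$, the function $f$ is within $e^{-d}$ of a fixed space $\mathcal L$ of dimension $N=N_S(4d)$. It suffices to prove the bound for $g\in\mathcal L$ without its last term.

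Put $u=1-f_c\,\pi g$ and $g_\pm=\frac u2\mathbf 1_{\{y=\pm f_c(x)\}}$. The excess hinge loss of $\pi g$ is $2(g_+-g_-)$. Each of the classes $\{g_\pm\}$ arises by clipping an affine space of dimension at most $N$, so it has pseudodimension at most $N$.

Let $t=C_0\big((N\log m+\log(2/\delta))/m\big)^{1/(q+2)}$ with $C_0$ large. If $t>1$, the claim is trivial. Otherwise lemma 3, with $a=t/8$ and $b=t^q$, gives
$$|\mathcal S_{\mathbf z}(g)|\le\tfrac{2t}7(2t^q+\mathbb Eu).$$
Splitting at $|f_\rho|=t$ shows that $t\,\mathbb Eu\le\mathcal D(g)+2\hat c\,t^{q+1}$, which completes the proof. ∎

## 5 Overfitting Error

In this section $0<r<1$, $I=\{te_1:0\le t\le r\}$, and $S\subset X$ is a compact set on which $x_2>0$. For a large integer $p$, put $D=\lceil p\log^2p\rceil$, so that $p^p=e^{o(D)}$. We are given points $r>t_1>\dots>t_{2D}>0$ and a sample of size $m\le p^p$ with inputs in $S\cup I$.

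**Definition 5.** *A function $f$ resolves pair $i$ if $f(t_{2i-1}e_1)\ge0>f(t_{2i}e_1)$. It is sharp if it resolves at least $0.9D$ pairs.*

*An input $x\in S$ is exposed if its labels have a negative sum and some polynomial $\ell_x(\xi)$ equals $1$ at $x$ and $0$ at all other inputs. Here $\ell_x$ must be divisible by $\xi_2$, have degree at most $2p$, and satisfy $\|\ell_x\|_1\le p^p$.*

If a continuous $f$ is sharp, then $F(t)=f(te_1)$ is nonconstant and has at least $0.9D$ zeros in $(0,r)$. The next two propositions are deterministic.

**Proposition 3.** *Suppose that $x_1\le r<\|x\|$ on $S$ and that more than half of the sample equals $(re_1,1)$. If $p\ge p_0(S,r)$, every sharp $f_{\mathbf z,\lambda,d}$ is negative at all exposed points.*

**Proof.** Write $f=f_{\mathbf z,\lambda,d}$. Counting zeros gives $d\ge0.9D\ge2p$.

Suppose $f(re_1)<1$. Then $c_{re_1}>1/2$, while the other $|c_x|$ sum to less than $1/2$. Every input has $x_1\le r$, so equation 2.5 makes $f$ positive on $I$. This contradicts sharpness. Hence
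$$1\le f(re_1)^2\le\|f\|_{K_d}^2(1+r^2)^d\le\lambda^{-1}(1+r^2)^d.$$

Let $R=\min_S\|x\|>r$. For an exposed $x$, set
$$g(\xi)=\ell_x(\xi)\Big(\frac{1+x\cdot\xi}{1+\|x\|^2}\Big)^{d-2p}.$$
The product inequality gives $\|g\|_{K_d}\le(2p)^p(1+R^2)^{-d/2}$. By equation 2.6,
$$|c_x|\le2(2p)^p\Big(\frac{1+r^2}{1+R^2}\Big)^{d/2}<\frac1m$$
for large $p$. Lemma 2 gives $f(x)<0$. ∎

For a general dot product kernel, nothing is assumed about the sizes of the $b_j$. We extract this information from the sign pattern of $f$, using two classical rules (Pólya & Szegő, 1976, part V, chap. 1).

- *Descartes' rule:* a nonzero power series has no more positive zeros inside its disc of convergence than its coefficients have sign changes. A nonzero real exponential sum with $L+1$ terms has at most $L$ real zeros.
- *Laguerre's rule:* for a step function $T$ that is not zero almost everywhere, $\zeta\mapsto\int_0^1u^{\zeta-1}T(u)\,du$ has no more positive zeros than $T$ has sign changes.

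**Proposition 4.** *Let $r=1/8$, let $x_1\ge1/2$ on $S$, and assume the following.*

*(A) Each $t_ie_1$ carries only the label $(-1)^{i-1}$. Each odd-indexed point occurs more than four times as often as each even-indexed point. There are at most $p$ other distinct inputs on $I$, all beyond $t_1e_1$.*

*(B) The first coordinates of the inputs in $S$ take $L\le p$ values, at mutual distance at least $h$, where $0<h\le1$ and $(3L/h)^L\le p^p$.*

*Let $V$ be a calibrated convex loss and $p\ge p_0(V)$. For every dot product kernel and every $\lambda>0$, a sharp solution of problem 1.1 is negative at all exposed points.*

**Proof.** Choose $\eta>0$ such that all elements of $-\partial V(t)$ are at least $v/2$ when $t\le\eta$. Write $F(t)=f(te_1)=\sum a_jt^j$.

*Step 1: many oscillations have height $\eta$.* Put $T(u)=\sum_{x:\,x_1\ge u}c_x$. Equation 2.5 gives
$$2\lambda a_j=b_j\sum_xc_xx_1^j=jb_j\int_0^1u^{j-1}T(u)\,du\qquad(j\ge1).$$
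By the two rules, the number of zeros of $F$ in $(0,r)$ exceeds the number of sign changes of $T$ by at most one.

Call pair $i$ *quiet* if $F(t_{2i-1})\le\eta$ and $F(t_{2i})<0$. Let $Q$ be the number of pairs that are not quiet. Let $\beta$ be $v/m$ times the largest multiplicity of an even-indexed point. As $u$ decreases through a quiet pair, assumption (A) shows that $T$ first rises by more than $2\beta$ and then falls by at most $\beta$.

Call a step from a positive to a nonpositive value a *descent*. A run of consecutive quiet pairs contains at most one descent. Indeed, after a descent $T>-\beta$, so all later values in that run are positive. There are at most $Q+1$ such runs. Each other pair contains at most one descent, and at most $2p$ steps precede the first pair.

Thus $T$ has at most $2Q+2p+1$ descents and at most $4Q+4p+3$ sign changes. Sharpness gives $0.9D\le4Q+4p+4$, so $Q\ge0.22D$ for large $p$. At least $0.12D$ pairs are therefore resolved but not quiet. For these,
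$$F(t_{2i-1})>\eta,\qquad F(t_{2i})<0.$$

*Step 2: many degrees are almost unpenalized.* Let $J=\{j:|a_j|r^j\ge\eta2^{-j-3}\}$. The terms of $F$ outside $J$ contribute at most $\eta/4$ on $[0,r]$. Hence $\sum_{j\in J}a_jt^j-\eta/2$ changes sign at least $0.12D$ times, and Descartes' rule gives $|J|\ge0.12D$.

For large $p$, the set $J'=\{j\in J:j\ge D/20\}$ thus has more than $2L+1$ elements, all at least $2p$. By equation 2.4, $a_j^2\le b_jV(0)/\lambda$. Therefore
$$\sqrt{\lambda/b_j}\le8\sqrt{V(0)}\,\eta^{-1}4^{-j}\qquad(j\in J').\tag{5.1}$$

*Step 3: these degrees isolate each exposed point.* Let $x$ be exposed. For $j\in J'$, the function
$$g_j(\xi)=(2\xi_1)^j\,\ell_x(x_1\xi/\xi_1)$$
is a homogeneous polynomial of degree $j$. It vanishes on $I$ and satisfies $\|g_j\|_K\le b_j^{-1/2}2^jp^p$. Grouping the inputs in $S$ by their first coordinate $s$, we get
$$\sum_{x'}c_{x'}g_j(x')=H(j),\qquad H(\zeta)=\sum_s\mu_s(2s)^\zeta,$$
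where the $\mu_s$ do not depend on $j$ and $\mu_{x_1}=c_x$. Equations 2.6 and 5.1 give
$$|H(j)|<\varepsilon:=32V(0)\eta^{-1}2^{-D/20}p^p\qquad(j\in J').$$
Each of $H\pm\varepsilon$ has at most $L$ real zeros. Some gap between consecutive elements of $J'$ contains none of them. So $|H|\le\varepsilon$ on an interval $[j,j+1]$ with $j\in J'$.

The numbers $w_s=(2s)^{1/L}$ lie in $[1,2]$ and are at least $h/L$ apart. Define coefficients $\gamma_i$ by
$$\sum_{i<L}\gamma_iw^i=\prod_{s\ne x_1}\frac{w-w_s}{w_{x_1}-w_s}.$$
Then $\sum|\gamma_i|\le(3L/h)^L\le p^p$, and $\sum_i\gamma_iH(j+i/L)=c_x(2x_1)^j$. Hence $|c_x|\le\varepsilon p^p<v/m$ for large $p$, and lemma 2 applies. ∎

We now build a distribution that penalizes both a lack of sharpness and negativity at exposed points.

**Proposition 5.** *Let $\kappa\ge1$. Suppose that, along an infinite sequence of integers $p$, the set $S$ contains $p$-sets $W_p$ of size $p^{\kappa+o(1)}$. Then there is a distribution $\rho$ with $\rho_X(S\cup I)=1$ that satisfies conditions 2.1 and 2.2 and has the following property. For each $j$ there are $p=p_j$, a sample size $m_j\le p^p$ with $m_j>m_{j-1}$, and points $t_1,\dots,t_{2D}$ such that, with probability at least $1-1/j$:*

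1. *More than half of the sample equals $(re_1,1)$, and (A) holds.*
2. *All inputs in $S$ lie in $W_{p_1}\cup\dots\cup W_{p_j}$.*
3. *Every $f$ that is not sharp, or is negative at all exposed points, has $\Delta(f)\ge m_j^{-\theta(\kappa)-1/j}$.*

*Each $p_j$ may be taken arbitrarily large once its predecessors are fixed.*

**Proof.** *Construction.* We define finite blocks of atoms inductively, starting with $m_0=1$. At stage $j$, put $\omega=4^{-(2\alpha+1)j-2}m_{j-1}^{-2}$, and let $O$ be the set of earlier atoms in $S$. All limits below are taken as $p\to\infty$ with these data fixed.

The polynomials of a $p$-set are $pe^p$-Lipschitz on $X$, so the points of $W_p$ are at least $e^{-2p}$ apart. Delete the at most $|O|$ points whose distance to $O$ is less than $e^{-2p}/2$. Call the remaining set $W$, and let $M=|W|$. For $x\in W$, multiply $\ell_x$ by
$$\frac{\xi_2}{x_2}\prod_{o\in O}\frac{(\xi-o)\cdot(x-o)}{\|x-o\|^2}.$$
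The product equals $1$ at $x$ and vanishes on $I\cup O\cup(W\setminus\{x\})$. For large $p$ it meets the bounds of definition 5.

Put
$$\gamma=p^{-2\alpha/(q+1)},\qquad w=\omega\gamma^q/M,\qquad m_j=\lceil1/(w\gamma^2)\rceil=p^{2\alpha/\theta(\kappa)+o(1)}.$$
Give each point of $W$ mass $w$, with $f_\rho=\gamma$ there. Let $t_i=r4^{-j}(2-i/(2D))$. Give $t_ie_1$ mass $0.9\,\omega D^{-2\alpha-1}$ for odd $i$ and $0.1\,\omega D^{-2\alpha-1}$ for even $i$. Set $f_\rho=-1$ on the balls of radius $r4^{-j}/(4D)$ about the even-indexed points. We take $p$ large enough that this radius is at most $\frac12\min_Sx_2$.

The block has mass at most $2\omega$, so all blocks together have mass at most $1/24$. Put the remaining mass at $re_1$, and set $f_\rho=1$ wherever it has not been defined.

*Noise conditions.* For $t<1$,
$$\rho_X\{|f_\rho|\le t\}=\sum_{j:\,\gamma_j\le t}\omega_j\gamma_j^q\le t^q,$$
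so condition 2.1 holds. The atoms of block $j$ on $I$ have total mass $\omega_jD_j^{-2\alpha}$ and satisfy $\tau_x\ge r4^{-j}/(4D_j)$. On $S\cup\{re_1\}$, the function $\tau_x$ is bounded below. Therefore $\int\tau_x^{-2\alpha}d\rho_X<\infty$. Since $e^{-u}\le(\alpha/(eu))^\alpha$, condition 2.2 follows.

*Assertions 1 and 2.* The later blocks have total mass at most $m_j^{-2}$, so with probability tending to one none of them is sampled. The expected multiplicity of an even-indexed point is $p^{\kappa-1+2\alpha/(q+1)+o(1)}$, a positive power of $p$. That of an odd-indexed point is nine times as large, and $re_1$ has mass at least $23/24$. Chernoff's bound and a union bound give both assertions with probability tending to one, whatever the later blocks are.

*Assertion 3.* The multiplicity of $x\in W$ is binomial with mean in $[\gamma^{-2},2\gamma^{-2}]$. By Chebyshev's inequality, it lies outside $[1,4\gamma^{-2}]$ with probability at most $\gamma^2$. So with probability tending to one, at least $M/2$ points have multiplicity in this range.

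A sum of $k\ge1$ fair signs is negative with probability at least $1/4$. Applying the Cauchy–Schwarz inequality to the likelihood ratio shows that, for signs of mean $\gamma$, this probability is at least $(1-\gamma^2)^k/16$. For $k\le4\gamma^{-2}$ and large $p$, that is at least $e^{-8}/16$. Given the inputs, the label sums are independent. Thus, with probability tending to one, at least $e^{-8}M/64$ points of $W$ are exposed.

A function that is negative at these points has
$$\Delta(f)\ge e^{-8}Mw\gamma/64=e^{-8}\omega p^{-2\alpha}/64.$$
A function that is not sharp misclassifies at least $D/10$ of the points $t_ie_1$, so $\Delta(f)\ge\omega D^{-2\alpha}/100$. Both bounds equal $m_j^{-\theta(\kappa)+o(1)}$. It remains to take $p_j$ large. ∎

## 6 Kolmogorov Dimension of Manifolds

The first estimate is the counterpart for widths of Eroshkin (2007, theorem 1.3). The case $s=1$ covers analytic manifolds.

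**Proposition 6.** *Let $s\ge1$. Suppose $S$ is a finite union of images of smooth injective maps $\Gamma:[0,1]^k\to X$ whose directional derivatives of each order $i\ge1$ are bounded by $B^i\,i!^s$. Then $N_S(p)\le Cp^{sk}$.*

**Proof.** Put $\varrho=1/(2Bp^{s-1})$. For a unit vector $u$, the Taylor polynomial of degree $p$ of $w\mapsto\Gamma(t+wu)$ maps the complex disc $|w|\le\varrho$ into the ball of radius $2$. For $f\in\mathcal A$, Cauchy's estimate then gives $|\partial_u^p(f\circ\Gamma)|\le p!\,\varrho^{-p}$. On each cube of diameter at most $\varrho/e$, the function $f\circ\Gamma$ is therefore within $e^{-p}$ of a polynomial of degree less than $p$. These piecewise polynomials form a space of dimension at most $Cp^{(s-1)k}p^k$. ∎

Infinite differentiability gives no such bound. The following construction is in the spirit of the smooth nonpluripolar curve of Diederich and Fornæss (1982).

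For $\phi\in C^\infty([a,b],\mathbb R^{n-1})$, let $S_\phi$ consist of the points whose second coordinate is $t\in[a,b]$ and whose other coordinates are $\phi(t)$. For $l\ge1$, put $h_l=e^{-l^2}$ and divide $a+(b-a)[2^{-l},2^{1-l}]$ into $2^{ln}$ equal cells. Assign each $\mathbf i\in\{0,\dots,2^l-1\}^{n-1}$ to exactly $2^l$ cells.

On each cell let $\psi_l$ be $h_l\mathbf i$ times a rescaled copy of a fixed smooth bump. The bump takes values in $[0,1]$, is supported inside the cell, and equals $1$ at its midpoint. Elsewhere let $\psi_l=0$. The derivatives of $\psi_l$ of any fixed order are $O(2^{Cl}h_l)$, so $\sum_l\psi_l$ converges in $C^\infty$.

**Proposition 7.** *If $\phi_0$ is a polynomial map, the $2^{ln}$ points of $S_{\phi_0+\psi_l}$ over the midpoints form a $p$-set with $p=Cl^22^l$. Among the $C^\infty$ graphs in the interior of $X$, those with $\kappa(S_\phi)=n$ form a residual set.*

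**Proof.** Fix one of the points, $x$, with index $\mathbf i$. Write $\xi'$ for the coordinates other than $\xi_2$. A tensor Lagrange polynomial in $\xi'-\phi_0(\xi_2)$ equals $1$ at the points with index $\mathbf i$ and $0$ at the others. Multiply it by the Lagrange polynomial in $\xi_2$ that singles out $x$ among the $2^l$ points with that index. The result has at most $n2^l$ factors, each of bounded degree and of norm at most $C/h_l$. This proves the first claim.

A sufficiently small perturbation of a $p$-set is a $(p+1)$-set, because its evaluation matrix stays close to the identity. Polynomial maps are dense in $C^\infty$, and $\psi_l\to0$. So for every $i$, the graphs containing a $p$-set with $p\ge i$ and at least $p^{n-1/i}$ points include an open dense set. Now apply Baire's theorem and lemma 1. ∎

Similarly, a self-similar Cantor set has $2^l$ points at mutual distance $e^{-O(l)}$. Its $n$-fold product therefore has Kolmogorov dimension $n$, although its box dimension can be arbitrarily small.

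## 7 Learning Rates

**Theorem 1.** *Let $\rho$ satisfy conditions 2.1 and 2.2, with $\rho_X(S)=1$. Suppose $N_S(p)=O(p^\kappa)$, as holds for every $\kappa>\kappa(S)$. For $m\ge2$, take $d=\lceil(m/\log m)^{\theta(\kappa)/(2\alpha)}\rceil$ and $\lambda=e^{-2d}$. Then with confidence $1-\delta$,*
$$\Delta(f_{\mathbf z,\lambda,d})\le C\log(2/\delta)\Big(\frac{\log m}m\Big)^{\theta(\kappa)}.$$
*For the manifolds of proposition 6, one may take $\kappa=\min\{n,sk\}$.*

**Proof.** Let $f=f_{\mathbf z,\lambda,d}$, and take $f_0$ from proposition 1. Both have norm at most $e^d$. Clipping does not increase the hinge loss, so we have the standard error decomposition (Tong, 2016, proposition 1):
$$\mathcal D(f)\le\mathcal D(f_0)+\lambda\|f_0\|_{K_d}^2+\mathcal S_{\mathbf z}(f_0)-\mathcal S_{\mathbf z}(f).$$
Since $6<e^2$, propositions 1 and 2 give
$$\mathcal D(f)\le Cd^{-2\alpha}+C\log(2/\delta)\big(d^\kappa\log m/m\big)^{\frac{q+1}{q+2}}.$$
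Insert the value of $d$ and use equation 2.3. ∎

**Theorem 2.** *Let $S\subset X\setminus\{0\}$ be any compact set with $\kappa(S)\ge1$. There are a segment $I$ on an edge of $X$, a distribution $\rho$ with $\rho_X(S\cup I)=1$ satisfying conditions 2.1 and 2.2, and sample sizes $m_j\to\infty$ such that, for all large $j$, with probability at least $1-1/j$,*
$$\inf_{d\in\mathbb N,\ \lambda>0}\Delta(f_{\mathbf z,\lambda,d})\ge m_j^{-\theta(\kappa(S))-1/j}.$$

**Proof.** For each $x\in S$, choose $l$ with $x_l>0$, then $i\ne l$, and then $r$ with $x_i<r<\|x\|$. These strict inequalities persist on a closed neighborhood of $x$. By compactness, $S$ is a finite union of such pieces, and one of them has dimension $\kappa(S)$.

Replace $S$ by this piece, and permute the coordinates so that $i=1$ and $l=2$. Lemma 1 supplies the $p$-sets required by proposition 5. On the event described there, proposition 3 shows that every $f_{\mathbf z,\lambda,d}$ is either not sharp or negative at all exposed points. Assertion 3 gives the bound. ∎

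Since $\kappa(S\cup I)=\kappa(S)$, theorems 1 and 2 identify $\theta(\kappa(S))$ as the exact worst-case exponent of the polynomial SVM on $S\cup I$. The infimum in theorem 2 is taken after the sample is drawn, so it covers cross-validation and every other rule for choosing the two parameters.

**Theorem 3.** *There are an embedded $C^\infty$ arc in $X$, a distribution $\rho$ on it satisfying conditions 2.1 and 2.2, and sample sizes $m_j\to\infty$ with the following property. For every calibrated convex loss and all large $j$, with probability at least $1-1/j$, the solution $f$ of problem 1.1 satisfies*
$$\Delta(f)\ge m_j^{-\theta(n)-1/j}$$
*simultaneously for all dot product kernels and all $\lambda>0$.*

**Proof.** In section 6, take $[a,b]=[1/8,1/4]$ and
$$\phi=(1/2,0,\dots,0)+\sum_{l\ge l_0}\psi_l.$$
For large $l_0$, the graph $S=S_\phi$ lies in $X$, with $x_1\ge1/2$ and $x_2\ge1/8$. Let $r=1/8$. At its lower endpoint, $S$ has contact of infinite order with a straight line. A rounded corner in the $(x_1,x_2)$ plane therefore joins $I$ and $S$ into one embedded $C^\infty$ arc in $X$.

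Apply proposition 5 with $\kappa=n$ to the $p$-sets of proposition 7. At level $l$, the new first coordinates are $1/2+ih_l$ for $0\le i<2^l$. Each of the finitely many earlier first coordinates either equals $1/2$ or exceeds it by a fixed amount. For large $l$, there are thus at most $2^{l+1}$ values, at mutual distance at least $h_l$. Since $p=Cl^22^l$, assumption (B) holds. Proposition 4 and assertion 3 finish the proof. ∎

By theorem 1, the exponent $\theta(n)$ is attainable, up to a logarithm, for any support in $X$. On this curve, then, even the best dot product kernel gains nothing in the exponent from the data being one-dimensional.

The cause is the unequal size of $K(x,x)$ across the support. To confirm this, consider the familiar normalization
$$\widetilde K_d(x,x')=\frac{K_d(x,x')}{\sqrt{K_d(x,x)K_d(x',x')}}.$$
Its classifiers are still signs of polynomials. Our last proof adapts the classical analysis of kernel rules (Devroye, Györfi, & Lugosi, 1996, chap. 10).

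**Theorem 4.** *Let $\rho$ satisfy conditions 2.1 and 2.2. Suppose that, for every $\sigma\le1$, its support is covered by $C\sigma^{-k}$ balls of radius $\sigma$. Let $f$ solve problem 1.1 with the hinge loss, the kernel $\widetilde K_d$, $\lambda=1$, and $d=\lceil m^{\theta(k)/\alpha}\rceil$. Then for $m\ge2$,*
$$\mathbb E\,\Delta(f)\le C(\log m)^{\alpha+1}m^{-\theta(k)}.$$

**Proof.** Lagrange's identity gives $1-\|x-x'\|^2\le\widetilde K_1^2\le1-\|x-x'\|^2/4$ on $X$. Hence $0\le\widetilde K_d\le e^{-d\|x-x'\|^2/8}$, and $\widetilde K_d\ge1/2$ at distances up to $d^{-1/2}$. Equation 2.5 gives $|f|\le1/2$. So all $u_i=1$, and $f=\frac1{2m}\sum y_i\widetilde K_d(x^i,\cdot)$.

Put $t=m^{-\theta(k)/(q+1)}$, $\varphi(x)=\int\widetilde K_d(x,\cdot)\,d\nu$, and $\Phi(x)=\int\widetilde K_d(x,\cdot)\,d\rho_X$. Partition space into cubes $Q$ of diameter $d^{-1/2}$. On $Q\cap X$ we have $\varphi\ge\nu(Q)/2$. Summing the gaussian bound over the cubes gives
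$$\sup_{x'}\int\frac{\widetilde K_d(x,x')}{\varphi(x)}\,d\nu(x)\le C.\tag{7.1}$$

We discard three sets.

- The set $\{\tau_x^2\le8\log m/d\}$ has $\nu$-measure at most $C(\log m/d)^\alpha$.
- The set $\{\varphi\le11\log m/(mt)\}$ has $\nu$-measure at most $Cd^{k/2}\log m/(mt)$, by counting cubes.
- On $\{\varphi\le t\Phi\}$ we have $\varphi(x)\le2t\int_{\{|f_\rho|\le2t\}}\widetilde K_d(x,\cdot)\,d\rho_X$. By equations 7.1 and 2.1, this set has $\nu$-measure at most $Ct^{q+1}$.

All three measures are within the claimed bound. At any remaining $x$, the variables $f_c(x)y_i\widetilde K_d(x^i,x)$ have mean at least $\varphi(x)-2/m\ge\varphi(x)/2$ and variance at most $\varphi(x)/t$. Bernstein's inequality bounds the probability of a wrong sign by $e^{-mt\varphi(x)/11}\le1/m$. Integration against $\nu$ completes the proof. ∎

Theorem 4 also explains the segment in theorem 2. On a sphere about the origin, $K_d$ is a constant multiple of $\widetilde K_d$, so the lower bound needs data at different distances from the origin.

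The distributions in theorems 2 and 3 are discrete, which the setting of Tong (2016) and of Hamm and Steinwart (2021) allows. Whether the same loss occurs for a marginal with a bounded density along the curve remains open.
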